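\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Act}{\mathsf{Act}}
\newcommand{\dist}[1]{\mathcal{D}(#1)}
\newcommand{\supp}[1]{\lceil #1\rceil}
\newcommand{\pd}[1]{\overline{#1}}
\newcommand{\ar}[1]{\xrightarrow{#1}}
\newcommand{\R}{\mathrel{\mathcal{R}}}
\newcommand{\lift}[1]{\mathrel{{#1}^{\dagger}}}
\newcommand{\diam}[1]{\langle #1\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CM}{\mathcal{M}}

\begin{document}
\title{A Short Proof of the Logical Characterisation of\\
Probabilistic Bisimulation on Image-Finite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng and Du showed that, on finitely branching probabilistic
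transition systems with finitely supported distributions, two states
are bisimilar exactly when they agree on all formulae of a
Hennessy-Milner logic with probabilistic choice. We give a short,
self-contained proof that needs only image-finiteness. It rests on one
lemma, which presents the lifting of a relation to distributions by a
stochastic matrix. One half of the theorem then becomes the linearity
of matrix multiplication. For the other half, the required matrix is
read off from a single formula.

For finitary systems the same lemma also yields their other
characterisations: characteristic formulae relative to the given
system, the description of bisimilarity by a pseudometric, and an ``on
the fly'' decision procedure with the same time and space bounds.
\end{abstract}

\section{Introduction}
Hennessy and Milner \cite{HM85} proved that two image-finite processes
are bisimilar if and only if no modal formula tells them apart. Their
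argument takes a few lines. Since the work of Larsen and Skou
\cite{LS91}, the theorem has been carried over to many probabilistic
models, usually with a longer proof.

We consider \emph{probabilistic labelled transition systems} (pLTSs),
in which a state may have several transitions $s\ar{a}\Delta$, each
leading to a finitely supported distribution. Bisimulation is defined
by \emph{lifting} a relation from states to distributions. Deng and Du
\cite{DD11} characterised it by logics, metrics and algorithms. Our
main target is their adequacy theorem \cite[Theorem~5.3]{DD11}, for a
logic with a probabilistic choice modality
$\bigoplus_i p_i\cdot\phi_i$.

The idea is to let a stochastic matrix $K$ witness the lifting:
$\Delta$ is related to $\Theta$ when $\Theta=\Delta K$ and $K$ moves
mass only along the relation. This one description serves in all three
settings.
\begin{enumerate}
\item The matrix carries every decomposition of $\Delta$ to a
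decomposition of $\Theta$, so bisimilar states satisfy the same
formulae. Conversely, a witness that $\Theta$ satisfies a suitable
probabilistic choice \emph{is} such a matrix. This proves adequacy for
all image-finite pLTSs (Theorem~\ref{t:main}). For finitary pLTSs it
also gives formulae that characterise each state among the states of
the system (Theorem~\ref{t:char}).

\item For finitary pLTSs, the metric characterisation follows without
linear programming duality (Theorem~\ref{t:metric}).

\item For finitary pLTSs, a graph search with restarts decides
bisimilarity within the bounds of \cite{DD11} (Theorem~\ref{t:algo}).
It replaces their recursive procedure, whose code we do not verify.
\end{enumerate}
The proof of adequacy consists of Lemma~\ref{l:kernel} and the two
paragraphs after Theorem~\ref{t:main}. It relies on no outside result.

\paragraph{Related work}
The closest proofs are that of Deng and Du and its variants by Deng
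and van Glabbeek \cite{DG10} and by Castiglioni, Gebler and Tini
\cite{CGT17}. For soundness, \cite{DD11} uses a splitting property of
lifted relations, stated there without proof (Proposition~2.2). For
completeness, it forms a set of badly matching transitions, picks a
decomposition and an offending pair of states for each, and argues
that some transition escapes the set. We need neither device. The
splitting property becomes a distributive law, and the matching
transition is obtained directly. This also avoids a gap in the earlier
argument (Remark~\ref{r:gap}).

Other routes to theorems of this kind use the finite approximants of
bisimilarity \cite{HPSWZ11}, the uniqueness of measures on a
$\pi$-system \cite{DSW12}, or bisimulations between distributions
\cite{Hen12}; see also \cite{JLY01,PS07}. They concern other logics.
Probabilistic choice can also be seen as an instance of Moss's cover
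modality \cite{Mos99}, whose invariance under bisimulation rests on
the preservation of weak pullbacks.

Our ingredients are classical, and the contribution is the shorter
proof obtained by combining them. Kernels that move mass along a
relation come from the theory of stochastic orders
\cite{Str65,KKO77}, and are close to the Kleisli view of lifting in
\cite{DGHM08}. The completeness arguments of \cite{DD11,CGT17} already
write distributions in this form. Separating a state from finitely
many others by a conjunction is the device of \cite{HM85}. Reading
characteristic equations as the bisimulation functional is the method
of \cite{SI94,AIS09,SZ12}, and finite unfoldings of a similar kind
appear in \cite{CGT16}. The fixed point treatment of metrics follows
\cite{BW01,DJGP02}. The use of flows is from \cite{BEM00}, and
searching with restarts is from \cite{FM90,Lin98}.

\paragraph{Outline of the paper}
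Section~\ref{s:lift} proves the lemma on lifting, and
Section~\ref{s:bisi} recalls bisimulation. The main theorem is in
Section~\ref{s:adequate}. Sections~\ref{s:expr}, \ref{s:metric}
and~\ref{s:algo} derive the other characterisations, and
Section~\ref{s:concl} concludes.

\section{Lifting relations}\label{s:lift}
Let $\dist{S}$ be the set of finitely supported probability
distributions on a set $S$. We write $\supp{\Delta}$ for the support
of $\Delta$ and $\pd{s}$ for the point distribution at $s$. Convex
combinations are always finite.

\begin{definition}\label{d:lift}
The \emph{lifting} of $\mathcal{R}\subseteq S\times S$ is the least
relation $\mathcal{R}^\dagger$ on $\dist{S}$ such that
\begin{enumerate}
\item if $s\R t$ then $\pd{s}\lift{\mathcal R}\pd{t}$;
\item if $\Delta_i\lift{\mathcal R}\Theta_i$ for all $i$, then
$\sum_i p_i\Delta_i\lift{\mathcal R}\sum_i p_i\Theta_i$ for all
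weights $p_i\geq0$ with sum $1$.
\end{enumerate}
\end{definition}

A \emph{kernel}, or stochastic matrix, $K$ assigns a distribution
$K_u\in\dist{S}$ to each $u\in S$. It acts on distributions by
$\Delta K:=\sum_{u\in\supp{\Delta}}\Delta(u)K_u$, and this action is
linear:
\begin{equation}\label{e:lin}
\Bigl(\sum_i p_i\Delta_i\Bigr)K=\sum_i p_i\,(\Delta_iK).
\end{equation}

\begin{lemma}\label{l:kernel}
$\Delta\lift{\mathcal R}\Theta$ if and only if $\Theta=\Delta K$ for a
kernel $K$ such that $u\R v$ whenever $u\in\supp{\Delta}$ and
$v\in\supp{K_u}$.
\end{lemma}
\begin{proof}
($\Leftarrow$) Average the pairs $\pd{u}\lift{\mathcal R}\pd{v}$ with
the weights $\Delta(u)K_u(v)$.

($\Rightarrow$) We use induction on Definition~\ref{d:lift}. In the
first clause take $K_s=\pd{t}$. In the second, let $K^i$ be a kernel
for $(\Delta_i,\Theta_i)$, let $\Delta=\sum_ip_i\Delta_i$, and put
\[K_u:=\sum_i\frac{p_i\Delta_i(u)}{\Delta(u)}\,K^i_u
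\qquad\text{for }u\in\supp{\Delta}.\]
This is a convex combination in which only indices with
$u\in\supp{\Delta_i}$ carry weight, so $u\R v$ for all
$v\in\supp{K_u}$. Moreover
$\Delta K=\sum_ip_i\,(\Delta_iK^i)=\sum_ip_i\Theta_i$.
\end{proof}

The rows $K_u$ with $u\notin\supp{\Delta}$ play no part in the lemma
and may be chosen freely.

\section{Probabilistic bisimulation}\label{s:bisi}
\begin{definition}
A \emph{pLTS} consists of a set $S$ of states, a set $\Act$ of actions
and a relation ${\to}\subseteq S\times\Act\times\dist{S}$. Let
$\mathit{der}(s,a):=\{\Delta\mid s\ar{a}\Delta\}$. The pLTS is
\emph{image-finite} if each $\mathit{der}(s,a)$ is finite. It is
\emph{finitely branching} if each state has finitely many transitions,
and \emph{finitary} if in addition $S$ is finite.
\end{definition}

\begin{definition}
For $\mathcal R\subseteq S\times S$, let $\B(\mathcal R)$ be the set
of pairs $(s,t)$ such that, for every action $a$,
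\begin{itemize}
\item each $\Delta\in\mathit{der}(s,a)$ has some
$\Theta\in\mathit{der}(t,a)$ with $\Delta\lift{\mathcal R}\Theta$;
\item each $\Theta\in\mathit{der}(t,a)$ has some
$\Delta\in\mathit{der}(s,a)$ with $\Delta\lift{\mathcal R}\Theta$.
\end{itemize}
We call $\mathcal R$ a \emph{bisimulation} if
$\mathcal R\subseteq\B(\mathcal R)$. \emph{Bisimilarity} $\sim$ is the
union of all bisimulations.
\end{definition}

By Definition~\ref{d:lift}, lifting is monotone and commutes with
taking inverses. So $\B$ is monotone, $\sim$ is its greatest fixed
point, and $\sim$ is symmetric. For a symmetric relation it suffices
to check the first clause. The identity is a bisimulation, so $\sim$
is reflexive. Transitivity is not needed for the main theorem.

\section{Logical characterisation}
\subsection{An adequate logic}\label{s:adequate}
\begin{definition}
The logic $\CL$ of \cite{DD11} has state formulae $\phi$ and
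distribution formulae $\psi$:
\[\phi::=\top\mid\phi_1\wedge\phi_2\mid\neg\phi\mid\diam{a}\psi
\qquad\qquad
\psi::=\bigoplus_{i\in I}p_i\cdot\phi_i\]
where $I$ is finite and the weights $p_i\geq0$ sum to $1$. The Boolean
connectives have their usual meaning, and
\begin{itemize}
\item $s\models\diam{a}\psi$ if $s\ar{a}\Delta$ for some
$\Delta\models\psi$;
\item $\Delta\models\bigoplus_ip_i\cdot\phi_i$ if
$\Delta=\sum_ip_i\Delta_i$ for some $\Delta_i\in\dist{S}$ such that
every state in $\supp{\Delta_i}$ satisfies $\phi_i$.
\end{itemize}
We write $s\equiv t$ if $s$ and $t$ satisfy the same state formulae.
\end{definition}

\begin{theorem}[Adequacy]\label{t:main}
In an image-finite pLTS, and hence in any finitely branching one,
$s\sim t$ if and only if $s\equiv t$.
\end{theorem}
\begin{proof}
($\Rightarrow$) We show by induction on $\phi$ that $s\sim t$ and
$s\models\phi$ imply $t\models\phi$. The Boolean cases are immediate,
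negation by the symmetry of $\sim$. So let
$\phi=\diam{a}\bigoplus_ip_i\cdot\phi_i$ hold at $s$, with witness
$s\ar{a}\Delta=\sum_ip_i\Delta_i$. By Lemma~\ref{l:kernel} there is a
transition $t\ar{a}\Delta K$ with $u\sim v$ whenever
$v\in\supp{K_u}$; for $u\notin\supp{\Delta}$ we ensure this by taking
$K_u=\pd{u}$. By (\ref{e:lin}), $\Delta K=\sum_ip_i(\Delta_iK)$. Each
state in $\supp{\Delta_iK}$ is bisimilar to a state in
$\supp{\Delta_i}$, so it satisfies $\phi_i$ by induction. Hence
$t\models\phi$.

($\Leftarrow$) We show that the symmetric relation $\equiv$ is a
bisimulation. Let $s\equiv t$ and $s\ar{a}\Delta$, and let $V$ be the
finite set $\bigcup_{t\ar{a}\Theta}\supp{\Theta}$. If $u\not\equiv v$
then, negating if necessary, some formula $\phi_{u,v}$ is true at $u$
and false at $v$. Put
\[\chi_u:=\bigwedge_{v\in V,\ v\not\equiv u}\phi_{u,v}
\qquad\text{and}\qquad
\phi:=\diam{a}\bigoplus_{u\in\supp{\Delta}}\Delta(u)\cdot\chi_u.\]
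As $u\models\chi_u$, we have $s\models\phi$, and therefore
$t\models\phi$. This means that
$t\ar{a}\Theta=\sum_{u\in\supp{\Delta}}\Delta(u)K_u$ for some
distributions $K_u$ such that every $v\in\supp{K_u}$ satisfies
$\chi_u$. Such a $v$ lies in $\supp{\Theta}\subseteq V$, so
$u\equiv v$. By Lemma~\ref{l:kernel}, $\Delta\lift{\equiv}\Theta$.
\end{proof}

\begin{remark}\label{r:gap}
It matters that $\chi_u$ excludes \emph{all} inequivalent states of
$V$. The argument in \cite{DD11} excludes one pair of states for each
badly matching $\Theta$, taken from one decomposition of $\Theta$.
Another decomposition may avoid that pair. Let $u,v,w$ enable only
$b,c,d$ respectively, and let $\Delta=\frac12\pd{u}+\frac12\pd{v}$ and
$\Theta=\frac12\pd{w}+\frac12\pd{u}$. The formula
$\phi=\diam{b}(1\cdot\top)$ excludes the pair $(u,w)$. Yet $\Theta$
satisfies $\frac12\cdot\phi\oplus\frac12\cdot\top$, although it does
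not match $\Delta$. The formula $\chi_u$ refers to no decomposition,
so the problem does not arise.
\end{remark}

\subsection{An expressive logic}\label{s:expr}
Fix a finitary pLTS, and let $A$ be the finite set of actions that
label its transitions. The mu-calculus of \cite{DD11} drops negation
and adds $\bot$, $\vee$, variables, fixed points and a box, where
$s\models[a]\psi$ if every $\Delta\in\mathit{der}(s,a)$ satisfies
$\psi$. An environment $\rho$ maps variables to sets of states. The
\emph{characteristic equations} of \cite{DD11} are $X_s=\phi_s$ for
$s\in S$, where
\[\phi_s:=\bigwedge_{s\ar{a}\Delta}\diam{a}X_\Delta\ \wedge\
\bigwedge_{a\in A}[a]\bigvee_{s\ar{a}\Delta}X_\Delta,
\qquad
X_\Delta:=\bigoplus_{u\in\supp{\Delta}}\Delta(u)\cdot X_u.\]
As there, a box may be followed by a finite disjunction of
distribution formulae. Define closed formulae by $\phi^0_s:=\top$ and
$\phi^{k+1}_s:=\phi_s[\phi^k_u/X_u]_{u\in S}$.

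\begin{theorem}\label{t:char}
For states $s,t$ of a finitary pLTS with $n$ states, the following are
equivalent:
\begin{enumerate}
\item $s\sim t$;
\item $t\in\rho(X_s)$, where $\rho$ is the greatest solution of the
characteristic equations;
\item $t\models\phi_s^{n^2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Identify an environment $\rho$ with the relation
$\mathcal R=\{(u,v)\mid v\in\rho(X_u)\}$. Lemma~\ref{l:kernel} says
precisely that $\Theta$ satisfies $X_\Delta$ under $\rho$ if and only
if $\Delta\lift{\mathcal R}\Theta$. Thus $t$ satisfies $\phi_s$ under
$\rho$ if and only if $(s,t)\in\B(\mathcal R)$. So the solutions are
the fixed points of $\B$, which shows that 1 and 2 are equivalent.

By induction it also follows that $t\models\phi^k_s$ if and only if
$(s,t)\in\B^k(S\times S)$. These relations decrease with $k$ and
contain $\sim$. They are constant from $k=n^2$ on, and their final
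value is a fixed point of $\B$. It therefore equals $\sim$.
\end{proof}

Expressivity is stated in \cite{DD11} for the states of one fixed
finitary pLTS. For that statement, item 3 shows that no fixed point
operators or elimination rules are needed. We do not claim that
$\phi_s^{n^2}$ separates $s$ from the states of other systems.

\section{Metric characterisation}\label{s:metric}
Fix a finitary pLTS. Let $\CM$ be the set of $1$-bounded pseudometrics
on $S$, compared pointwise by $\leq$; the order in \cite{DD11} is the
reverse one. For $m\in\CM$ let $\mathcal Z_m:=\{(s,t)\mid m(s,t)=0\}$,
which is an equivalence relation. The \emph{Kantorovich lifting} of
$m$ is
\[\hat m(\Delta,\Theta):=\max\Bigl\{\sum_{u}(\Delta(u)-\Theta(u))x_u
\Bigm| x\in[0,1]^S,\ x_u-x_v\leq m(u,v)\text{ for all }u,v\Bigr\}.\]
It is a $1$-bounded pseudometric, as one sees by adding objective
functions and by replacing $x$ with $1-x$. It is monotone in $m$.

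\begin{lemma}\label{l:zero}
$\Delta\lift{\mathcal Z_m}\Theta$ if and only if
$\hat m(\Delta,\Theta)=0$.
\end{lemma}
\begin{proof}
($\Rightarrow$) A feasible $x$ is constant on the classes of
$\mathcal Z_m$. So its objective value is $0$ on the generating pairs
of Definition~\ref{d:lift}, and hence on their convex combinations.

($\Leftarrow$) For each class $C$, a small positive multiple of the
indicator of $C$ is feasible, so $\Delta(C)\leq\Theta(C)$. Both sides
sum to $1$ over the classes, so equality holds. For
$u\in\supp{\Delta}$, let $K_u$ be $\Theta$ conditioned on the class of
$u$. Then $\Delta K=\Theta$, and Lemma~\ref{l:kernel} applies.
\end{proof}

\begin{definition}
We call $m\in\CM$ a \emph{state-metric} if, whenever
$m(s,t)\leq\epsilon<1$ and $s\ar{a}\Delta$, there is a transition
$t\ar{a}\Theta$ with $\hat m(\Delta,\Theta)\leq\epsilon$. Let
$m_{\max}$ be the pointwise supremum of the members of $\CM$ that lie
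below every state-metric. It is again such a member.
\end{definition}

Put $F(m)(s,t):=\sup_aH_{\hat m}(\mathit{der}(s,a),\mathit{der}(t,a))$,
where $H_{\hat m}$ is the Hausdorff distance, with $\inf\emptyset=1$
and $\sup\emptyset=0$. Hausdorff distances and suprema of pseudometrics
are pseudometrics, so $F$ is a monotone map on $\CM$. The sets
$\mathit{der}(s,a)$ are finite, so nonempty infima are attained. Hence
$m$ is a state-metric exactly when $F(m)\leq m$.

\begin{theorem}\label{t:metric}
In a finitary pLTS:
\begin{enumerate}
\item a $\{0,1\}$-valued $m\in\CM$ is a state-metric if and only if
$\mathcal Z_m$ is a bisimulation;
\item $s\sim t$ if and only if $m_{\max}(s,t)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For any state-metric $m$, taking $\epsilon=0$ and using
Lemma~\ref{l:zero} shows that $\mathcal Z_m$ is a bisimulation. If $m$
is $\{0,1\}$-valued, then $m(s,t)\leq\epsilon<1$ forces $m(s,t)=0$, so
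the same lemma gives the converse. This proves 1.

By Theorem~\ref{t:main}, $\sim$ is an equivalence relation. So it is
$\mathcal Z_m$ for a $\{0,1\}$-valued $m\in\CM$, which is a
state-metric by 1. Thus $s\sim t$ implies
$m_{\max}(s,t)\leq m(s,t)=0$. Conversely, every state-metric $m$
satisfies $F(m_{\max})\leq F(m)\leq m$, whence
$F(m_{\max})\leq m_{\max}$. So $m_{\max}$ is a state-metric, and
$\mathcal Z_{m_{\max}}$ is a bisimulation.
\end{proof}

\begin{remark}
The corresponding statement in \cite{DD11} mentions only that $S$ is
finite, but item 2 then fails. Let $u$ have a $b$-loop and let $v$
have no transitions. Let $s$ and $t$ have $a$-transitions to
$p\,\pd{u}+(1-p)\pd{v}$ for all rational and all irrational
$p\in[0,1]$, respectively. Then $s\not\sim t$. However, for each
$\delta\in(0,1)$ we obtain a state-metric by putting $s$ and $t$ at
distance $\delta$ and all other pairs of distinct states at distance
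$1$. Hence $m_{\max}(s,t)=0$.
\end{remark}

\section{Algorithmic characterisation}\label{s:algo}
Consider a finitary pLTS with $n$ states and at most $c$ transitions
per state. To test $\Delta\lift{\mathcal R}\Theta$, take a network
with the following edges, where $v'$ is a copy of $v$:
\begin{itemize}
\item from the source to each $u\in\supp{\Delta}$, with capacity
$\Delta(u)$;
\item from $v'$ to the sink for each $v\in\supp{\Theta}$, with
capacity $\Theta(v)$;
\item from $u$ to $v'$ whenever $u\R v$, with capacity $1$.
\end{itemize}
The flows of value $1$ are those that send $\Delta(u)K_u(v)$ from $u$
to $v'$, for a kernel $K$ as in Lemma~\ref{l:kernel}. Like
\cite{DD11}, we use the result that a maximum flow on $O(n)$ nodes can
be found in time $O(n^3/\log n)$ and space $O(n^2)$ with unit-cost
arithmetic \cite{CHM90}.

Call $(u',v')$ a \emph{successor} of $(u,v)$ if $u\ar{a}\Delta$ and
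$v\ar{a}\Theta$ for some $a$, with $u'\in\supp{\Delta}$ and
$v'\in\supp{\Theta}$. Given $(s,t)$, start with $N=\emptyset$ and
repeat the following round.
\begin{enumerate}
\item Search the successor graph from $(s,t)$, never entering $N$.
Test each visited pair for membership in $\B(S^2\setminus N)$.
\item At the first failure, answer ``no'' if the failing pair is
$(s,t)$. Otherwise add that pair to $N$ and begin a new round.
\item If the search ends without a failure, answer ``yes''.
\end{enumerate}
A test looks only at the transitions and successors of the pair being
tested, so states can be generated on demand.

\begin{theorem}\label{t:algo}
On a finitary pLTS the procedure terminates, and it answers ``yes'' if
and only if $s\sim t$. It takes time $O(c^2n^7/\log n)$ and, for
fixed $c$, space $O(n^2)$.
\end{theorem}
\begin{proof}
As long as $N$ contains no bisimilar pair, we have
${\sim}=\B({\sim})\subseteq\B(S^2\setminus N)$. So no bisimilar pair
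ever fails, and ``no'' is correct. Suppose a round ends without a
failure, having visited the set $W$. The kernels witnessing its tests
use only successors that lie outside $N$, and these all belong to $W$.
So $W\subseteq\B(W)$ by Lemma~\ref{l:kernel}, and ``yes'' is correct.

Every round except the last adds a new pair other than $(s,t)$ to $N$.
There are thus at most $n^2$ rounds, each with at most $n^2$ tests,
and each test solves at most $c^2$ flow problems. Only $N$, the
current search and one network are stored.
\end{proof}

\section{Conclusion}\label{s:concl}
Once a lifted relation is presented by a stochastic matrix, the
adequacy theorem for image-finite pLTSs is proved much as in the
nonprobabilistic case. Linearity gives one direction, and one formula
gives the other. On finitary pLTSs the same matrix appears as the
witness for a characteristic equation, as a conditional distribution
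at Kantorovich distance zero, and as a maximum flow.

\end{document}
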